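# Fine-tuning Diffusion Models with Frozen Variances: Effective Temperature, Sharpness, and Step Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning a diffusion model with a reward and a Kullback–Leibler (KL) penalty is meant to sample from an exponential tilt of the pre-trained law. In the discrete-time control problem of Han, Razaviyayn and Xu, only the mean of each Gaussian step can move, so the tilted transitions are generally not admissible. We ask what this restriction costs. For Lipschitz scores, it costs at most a change of temperature: every law of the denoised output can be generated exactly, with a penalty bounded by an explicit multiple of its KL divergence from the pre-trained law. The multiple is independent of the dimension and the target, covers time-varying KL coefficients, and is optimal up to half the contribution of one step. This gives a bound, sharp within a factor of two, on the divergence of the optimal fine-tuned model from the tilt, at every strength of regularization. For exact scores we remove the Lipschitz assumption: for any compactly supported data, a number of steps nearly linear in the dimension plus the normalized reward range suffices. Finally, fine-tuning can need more steps than sampling. Two steps sample the uniform law on $\{\pm1\}^d$, whereas fine-tuning it takes $\Theta(\log d)$.

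## 1 Introduction

Diffusion models are commonly adapted to a new task by maximizing a reward $r$ while penalizing the KL divergence from the pre-trained model with a coefficient $\beta$ [3]. The usual justification is that the optimum reweights the pre-trained law by $e^{r/\beta}$. Apart from the treatment of the initial noise, this is correct in continuous time [4, 5]. It is also correct in discrete time if every transition kernel is allowed [6].

An implemented denoising diffusion probabilistic model (DDPM) [2] fits neither setting. It takes finitely many Gaussian steps, and fine-tuning changes their means but not their variances. Han, Razaviyayn and Xu [1] study exactly this problem. For sufficiently large KL coefficients $\beta_t$, they prove that the optimal control is unique and regular, and that their algorithm PI-FT converges to it linearly. They do not identify the distribution it generates.

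This leaves a basic question. *How close can a DDPM with frozen variances come to the reward tilt, and how many steps does it need?*

### Our work and contributions

We attach to each schedule $(\beta_t)$ an explicit *effective temperature* $\beta_{\rm eff}$. Mean shifts can generate any output law at a penalty of at most $\beta_{\rm eff}$ times its KL divergence (Theorem 2.4).

For a constant coefficient $\beta$ and an $L_r$-Lipschitz reward, the same construction gives
$$\mathrm{KL}(\text{optimal fine-tuned model}\,\|\,\text{tilt})\le \frac{L_r^2}{2\beta^2}\max_t w_t ,$$
where $w_t$ measures the influence of the $t$-th noise on the output. Before fine-tuning, the sharp bound has $\sum_t w_t$ in place of the maximum. The errors of the individual steps therefore do not accumulate. Theorem 2.6 gives nearly matching lower bounds for every schedule.

We then consider exact scores. For arbitrary bounded data in $\mathbb R^d$ and rewards of range $M\beta$, about $(d+M)/\varepsilon$ steps, up to logarithms, reduce the loss in temperature to a factor $1+\varepsilon$ (Theorem 3.2). For product data, $\log d$ replaces $d$. Theorems 3.3 and 3.4 show that the terms $\log d$ and $M$ are needed.

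### Related literature

**Fine-tuning of diffusion models.** Berner et al. [8] prove that discrete-time objectives converge to their continuous-time counterparts. Kawata et al. [9] bound the total variation error of a discretized Doob transform under regularity assumptions. The bias caused by a fixed initial law is discussed in [4, 7], and appears here as one of the weights $w_t$. The computational cost of sampling a tilt is a separate question; see [10]. We know of no earlier comparison between mean shifts and tilting that is uniform in the reward, the temperature and the dimension.

**Time discretization.** Convergence results for DDPMs [11, 12] can be applied to a tilted target. They give additive errors that grow with the dimension. The Bellman equation of [1] alternates a heat step with a Hopf–Lax step. Huang, Liang and Zariphopoulou [13] obtain fractional rates for such schemes with general convex Hamiltonians.

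**Transport inequalities and couplings.** Our main theorem is a discrete-time counterpart of the drift representation of entropy [17, 18]. Its proof combines two known ideas. One is Talagrand's triangular coupling [14, 15], which was extended to Markov chains in [16]. The other is to remove a fraction of the discrepancy between two chains at each step, as in privacy amplification by iteration [19] and shifted composition [20].

### Notations and Organization

We write $|\cdot|$ for the Euclidean norm and $W$ for a standard Gaussian vector. The one-dimensional Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. Superscripts index coordinates. We use three standard facts.

- **Gibbs principle.** $\log\int e^f dP=\sup_Q\{\int f\,dQ-\mathrm{KL}(Q\|P)\}$, with optimizer $Q\propto e^fP$.
- **Gaussian concentration.** If $f$ is $L$-Lipschitz, then $\log\mathbb E e^{f(W)}\le \mathbb Ef(W)+L^2/2$.
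- **Talagrand's inequality in triangular form** [14, 15]. Let $\gamma$ be the standard Gaussian law on $\mathbb R^m$ and let $\nu\ll\gamma$. There is a Borel map $\mathcal T$, whose $i$-th coordinate depends only on the first $i$ arguments, such that $\mathcal T(W)\sim\nu$ and $\mathbb E|\mathcal T(W)-W|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

Section 2 treats Lipschitz scores, and Section 3 treats exact scores. Section 4 discusses special cases and open questions.

## 2 Problem set-up and comparison results

### 2.1 Problem set-up

**Controlled DDPM.** Fix $T\ge2$ and put $n=T-1$. The pre-trained model has variances $\sigma_t^2>0$ and mean maps
$$\mu_t(y)=\alpha_t^{-1/2}\big(y+(1-\alpha_t)s_t^{\rm pre}(y)\big).$$
In [1] the score is replaced by a control $u_t$. In terms of $a_t=(1-\alpha_t)(u_t-s_t^{\rm pre}(Y_t))/(\sqrt{\alpha_t}\sigma_t)$, the dynamics are
$$Z_t=\mu_t(Y_t)+\sigma_ta_t,\qquad Y_{t+1}=Z_t+\sigma_tW_t,\qquad 0\le t\le n, \tag{1}$$
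with independent standard Gaussians $W_t$ in $\mathbb R^d$. The KL cost of step $t$ is $|a_t|^2/2$.

We regard the initialization as an uncontrolled step $-1$. Thus $\mu_{-1}\equiv y_0$, $a_{-1}=0$ and $Y_0=y_0+\sigma_{-1}W_{-1}$. The choice $(y_0,\sigma_{-1})=(0,1)$ is that of [1]. The choice $\sigma_{-1}=0$ gives statements conditional on the initial noise.

**Two optimization problems.** A reward $r(Y_T)$ enters the objective only through $g(z)=\mathbb E\,r(z+\sigma_nW)$. We allow any Borel $g$, and assume throughout that $g$ and the $\mu_t$ grow at most linearly. The fine-tuning value is
$$V(g;\boldsymbol\beta)=\sup_a\ \mathbb E\Big[g(Z_n)-\frac12\sum_{t=0}^n\beta_t|a_t|^2\Big]. \tag{2}$$
Here $a_t$ is square integrable and measurable with respect to $\mathcal F_t=\sigma(W_{-1},\dots,W_{t-1})$. The coefficients $\beta_t$ are positive. For $t<n$ we allow $\beta_t=\infty$, which means that step $t$ is not tuned. We write $V(g;\beta)$ when all coefficients equal $\beta$.

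Let $p$ be the pre-trained law of $Z_n$. The value of exact tilting is
$$G(g;\beta)=\beta\log\int e^{g/\beta}dp=\max_\nu\Big\{\int g\,d\nu-\beta\,\mathrm{KL}(\nu\|p)\Big\}.$$

**Remark 2.1 (Markov controls).** The value (2) equals the value over Markov controls used in [1]. Indeed, set $F_n=g$ and
$$V_t(y)=\sup_z\Big\{F_t(z)-\frac{\beta_t}{2\sigma_t^2}|z-\mu_t(y)|^2\Big\},\qquad F_{t-1}(z)=\mathbb EV_t(z+\sigma_{t-1}W).$$
These functions have linear growth, and backward induction shows that they bound the value of every control. For finite $\beta_t$, the supremum may be restricted to a countable dense subset of the graph of $F_t$. Hence Borel near-maximizers exist. If $g$ and the $\mu_t$ are Lipschitz, the suprema are attained and an optimal Markov control exists.

**Remark 2.2 (The last noise).** No control follows $W_n$, so the law of $Y_T$ is always a Gaussian convolution. Exact statements about arbitrary targets must concern the denoised output $Z_n$. This is also what the sampler of [2] returns.

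### 2.2 Effective temperature and sharpness

**Assumption 2.3 (Lipschitz mean maps).** Each $\mu_t$ is $L_t$-Lipschitz, with $L_t>0$.

If the score is $L^s_t$-Lipschitz, as in [1], one may take $L_t=(1+(1-\alpha_t)L_t^s)/\sqrt{\alpha_t}$. Define
$$w_t=\sigma_t^2\prod_{j=t+1}^nL_j^2\quad(-1\le t\le n),\qquad 
\beta_{\rm eff}=\max_{0\le s\le n}\frac{w_{s-1}+w_s+\dots+w_{n-1}}{w_s/\beta_s+\dots+w_n/\beta_n}. \tag{3}$$
For $\beta>0$, also define
$$\Gamma_s(\beta)=\sum_{t=s}^n\Big(\frac{w_{t-1}}\beta-\frac{w_t}{\beta_t}\Big),\qquad \Gamma(\beta)=\max\{0,\Gamma_0(\beta),\dots,\Gamma_n(\beta)\}.$$
Then $\Gamma(\beta)=0$ exactly when $\beta\ge\beta_{\rm eff}$.

**Theorem 2.4 (Effective temperature).** *Under Assumption 2.3, the following hold.*

*(i) For every $\nu$ with $\mathrm{KL}(\nu\|p)<\infty$, there is a control such that*
$$Z_n\sim\nu\qquad\text{and}\qquad\frac12\,\mathbb E\sum_{t=0}^n\beta_t|a_t|^2\le\beta_{\rm eff}\,\mathrm{KL}(\nu\|p).$$
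*In particular, $V(g;\boldsymbol\beta)\ge G(g;\beta_{\rm eff})$ for every $g$.*

*(ii) If $g$ is $L_g$-Lipschitz, then $V(g;\boldsymbol\beta)\ge G(g;\beta)-L_g^2\,\Gamma(\beta)/2$ for every $\beta>0$.*

For a constant coefficient $\beta$, put $K=\max\{1,\beta_{\rm eff}/\beta\}$. Comparing the sums in (3) term by term gives
$$K\le\max\Big\{1,\ \max_{0\le t\le n}L_t^2\sigma_{t-1}^2/\sigma_t^2\Big\}. \tag{4}$$
For example, take $\alpha_t=1-h$, equal variances and $L^s$-Lipschitz scores, and condition on $Y_0$. Then $K\le(1+hL^s)^2/(1-h)$, whatever the horizon and the dimension. Any set $A$ with $p(A)>0$ can be reached with probability one at KL cost at most $K\log(1/p(A))$.

The next result locates the law generated by an optimal control. It applies in particular to the limit of PI-FT when the coefficient is constant.

**Corollary 2.5 (Distance to the tilt).** *Under Assumption 2.3, let $\beta_t\equiv\beta>0$ and let $r$ be $L_r$-Lipschitz. Let $P$ and $P^*$ be the laws of $(Y_0,\dots,Y_T)$ under the pre-trained model and under an optimal Markov control. Let $Q_\beta\propto e^{r(Y_T)/\beta}P$. Then*
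$$\mathrm{KL}(P^*\|Q_\beta)\le\frac{L_r^2}{2\beta^2}\max_{-1\le t\le n}w_t, \tag{5}$$
$$\mathrm{KL}(P^*\|Q_\beta)\le(K-1)\,\mathrm{KL}(Q_\beta\|P)+\frac{L_r^2\sigma_n^2}{2K\beta^2}. \tag{6}$$

Without control, $Y_T$ is a $(\sum_tw_t)^{1/2}$-Lipschitz function of the noise. Gaussian concentration then gives $\mathrm{KL}(P\|Q_\beta)\le L_r^2\sum_tw_t/(2\beta^2)$, with equality when $\mu_t(y)=L_ty$ and $r$ is linear. Fine-tuning replaces this sum by its largest term.

For the converse, put $\Gamma_0^-=\Gamma_0$ and $\Gamma_s^-(\beta)=\Gamma_s(\beta)-w_{s-1}/(2\beta)$ for $s\ge1$.

**Theorem 2.6 (Sharpness).** *Fix any $(\sigma_t)$, $(L_t)$, $(\beta_t)$, any $\beta,\eta>0$ and any $0\le s\le n$. There are a dimension, a model satisfying Assumption 2.3, and a reward $g(z)=\theta z^1$ with $\theta>0$, such that*
$$V(g;\boldsymbol\beta)\le G(g;\beta)-\frac{\theta^2}2\big(\Gamma_s^-(\beta)-\eta\big).$$
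*Moreover, for every $(\sigma_t)$ and $(L_t)$, the constant in (5) cannot be reduced by more than a factor of two.*

So the smallest temperature valid for all models is at least the number obtained from (3) by halving $w_{s-1}$ for $s\ge1$. It equals $\beta_{\rm eff}$ whenever the maximum in (3) is attained at $s=0$.

The idea behind Theorem 2.4 is as follows. A tilted chain can be driven by a perturbed noise $W_t+b_t$, where the energy of $b$ is bounded by the KL divergence. The controller cannot apply $b_t$, because $b_t$ depends on $W_t$. It can, however, observe the resulting discrepancy and correct it in later steps.

We state this as a lemma. It needs a Lipschitz bound only at points of the target path, which will matter in Section 3.

**Lemma 2.7 (Delayed tracking).** *Let $P_{0:n}$ be the pre-trained law of $(Y_0,\dots,Y_n)$, and let $\mathrm{KL}(Q\|P_{0:n})<\infty$. Suppose that $Q$-almost every path $\tilde Y$ satisfies*
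$$|\mu_t(y)-\mu_t(\tilde Y_t)|\le L_t|y-\tilde Y_t|\qquad\text{for all }y\in\mathbb R^d,\ 0\le t\le n. \tag{7}$$
*For every $\beta>0$, there are a control $a$, a path $\tilde Y\sim Q$ and a random vector $v$ such that*
$$Z_n=\mu_n(\tilde Y_n)+\Gamma(\beta)v,\qquad\frac12\,\mathbb E\Big[\Gamma(\beta)|v|^2+\sum_{t=0}^n\beta_t|a_t|^2\Big]\le\beta\,\mathrm{KL}(Q\|P_{0:n}).$$

*Proof.* **Step 1: An adapted copy of the target.** Let $\Xi$ map the noise $\mathbf W=(W_{-1},\dots,W_{n-1})$ to the pre-trained path. The law with Gaussian-relative density $(dQ/dP_{0:n})\circ\Xi$ is mapped to $Q$ by $\Xi$. Its divergence from the Gaussian law equals $\mathrm{KL}(Q\|P_{0:n})$.

Apply Talagrand's inequality to this law. Write $\mathcal T(\mathbf W)=\mathbf W+b$ and $\tilde Y=\Xi(\mathbf W+b)$. Then $\tilde Y\sim Q$, and
$$\tilde Y_{t+1}=\mu_t(\tilde Y_t)+\sigma_t(W_t+b_t),\qquad \mathbb E\sum_{t=-1}^{n-1}|b_t|^2\le2\,\mathrm{KL}(Q\|P_{0:n}). \tag{8}$$
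Since $\mathcal T$ is triangular, $\tilde Y_t$ is $\mathcal F_t$-measurable.

**Step 2: The control.** Define deterministic numbers by $q_{-1}=0$ and
$$\hat q_t=L_t^2\Big(q_{t-1}+\frac{\sigma_{t-1}^2}\beta\Big),\qquad c_t=\min\Big\{\hat q_t,\frac{\sigma_t^2}{\beta_t}\Big\},\qquad q_t=\hat q_t-c_t.$$
Set $v_{-1}=0$ and
$$v_t=\frac{\mu_t(Y_t)-\mu_t(\tilde Y_t)}{\hat q_t},\qquad a_t=-\frac{c_t}{\sigma_t}v_t.$$
The denominator vanishes only if $t=0$ and $\sigma_{-1}=0$. In that case the numerator vanishes too, and we take $v_0=0$. The control is adapted, and (1) and (8) give
$$Z_t-\mu_t(\tilde Y_t)=q_tv_t,\qquad Y_t-\tilde Y_t=q_{t-1}v_{t-1}-\sigma_{t-1}b_{t-1}.$$

**Step 3: A pathwise energy inequality.** By (7) and Cauchy–Schwarz,
$$\hat q_t^2|v_t|^2\le L_t^2|q_{t-1}v_{t-1}-\sigma_{t-1}b_{t-1}|^2\le\hat q_t\big(q_{t-1}|v_{t-1}|^2+\beta|b_{t-1}|^2\big).$$
Also $\beta_t|a_t|^2\le c_t|v_t|^2$, because $c_t\le\sigma_t^2/\beta_t$. Hence
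$$q_t|v_t|^2+\beta_t|a_t|^2\le\hat q_t|v_t|^2\le q_{t-1}|v_{t-1}|^2+\beta|b_{t-1}|^2.$$
Sum over $t$ and use (8). This proves the lemma with $v=v_n$ and with $q_n$ in place of $\Gamma(\beta)$.

**Step 4: Identification of $q_n$.** The numbers $\bar q_t=q_t\prod_{j>t}L_j^2$ satisfy
$$\bar q_t=\max\{0,\ \bar q_{t-1}+w_{t-1}/\beta-w_t/\beta_t\}.$$
Unrolling the recursion gives $q_n=\bar q_n=\Gamma(\beta)$. ∎

*Proof of Theorem 2.4.* Given $\nu$, let $Q$ have density $(d\nu/dp)(\mu_n(Y_n))$ with respect to $P_{0:n}$. Then $\mu_n(\tilde Y_n)\sim\nu$ and $\mathrm{KL}(Q\|P_{0:n})=\mathrm{KL}(\nu\|p)$. Lemma 2.7 with $\beta=\beta_{\rm eff}$ proves (i).

For (ii), take $\nu\propto e^{g/\beta}p$ and combine Lemma 2.7 with
$$g(Z_n)\ge g(\mu_n(\tilde Y_n))-L_g\Gamma(\beta)|v|\ge g(\mu_n(\tilde Y_n))-\tfrac12\Gamma(\beta)\big(L_g^2+|v|^2\big).\qquad∎$$

*Proof of Corollary 2.5.* Let $\bar G(b)=b\log\mathbb E_Pe^{r(Y_T)/b}$. The chain rule for KL divergence and Gaussian concentration in $W_n$ give, respectively,
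$$\beta\,\mathrm{KL}(P^*\|Q_\beta)=\bar G(\beta)-V(g;\beta),\qquad\bar G(b)\le G(g;b)+\frac{L_r^2w_n}{2b}. \tag{9}$$
The function $g$ is $L_r$-Lipschitz. The sums $\Gamma_s(\beta)$ telescope, so $\Gamma(\beta)=(\max_tw_t-w_n)/\beta$. Now (5) follows from Theorem 2.4(ii).

For (6), Theorem 2.4(i) gives $V(g;\beta)\ge G(g;K\beta)$. Testing the Gibbs principle with $Q_\beta$ gives $\bar G(K\beta)\ge\bar G(\beta)-(K-1)\beta\,\mathrm{KL}(Q_\beta\|P)$. Apply (9) with $b=K\beta$. ∎

*Proof of Theorem 2.6.* Take $y_0=0$. For $s=0$, let $\mu_t(y)=L_ty$. Then
$$G=\frac{\theta^2}{2\beta}\sum_{t=-1}^{n-1}w_t,\qquad V=\frac{\theta^2}2\sum_{t=0}^n\frac{w_t}{\beta_t},$$
so $G-V=\theta^2\Gamma_0(\beta)/2$.

For $s\ge1$, let $\mu_t\equiv0$ for $t<s$, let $\mu_s(y)=L_s|y|e_1$, and let $\mu_t(y)=L_ty$ for $t>s$. Then
$$Z_n^1=\sqrt{w_{s-1}}\,|a_{s-1}+W_{s-1}|+\sum_{t=s}^n\sqrt{w_t}\,a_t^1+\sum_{t=s}^{n-1}\sqrt{w_t}\,W_t^1 .$$
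The function $a\mapsto\mathbb E|a+W|$ is even. Gaussian integration by parts bounds its Hessian by $I$, so $\mathbb E|a+W|\le\mathbb E|W|+|a|^2/2$. Hence $a_{s-1}=0$ is optimal once $\theta\sqrt{w_{s-1}}\le\beta_{s-1}$. As $\theta\to0$,
$$V=\theta\sqrt{w_{s-1}}\,\mathbb E|W|+\frac{\theta^2}2\sum_{t=s}^n\frac{w_t}{\beta_t},$$
$$G=\theta\sqrt{w_{s-1}}\,\mathbb E|W|+\frac{\theta^2}{2\beta}\Big(w_{s-1}\operatorname{Var}|W|+\sum_{t=s}^{n-1}w_t\Big)+o(\theta^2).$$
The variance of the chi distribution tends to $1/2$ as $d\to\infty$. Choosing $d$ large and then $\theta$ small proves the first claim.

Now let $\beta_t\equiv\beta$ and $r(y)=\theta y^1$. The inequality in (9) is then an equality. For each $t<n$, these examples therefore make $2\beta^2\,\mathrm{KL}(P^*\|Q_\beta)/L_r^2$ at least $w_t/2-o(1)$. For $t=n$, the same expansion applies with all $\mu_j\equiv0$ and $r(y)=\theta|y|$. ∎

## 3 Exact scores and step complexity analysis

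Exact scores of multimodal data can have very large Lipschitz constants. We now bound the number of steps without using those constants.

### 3.1 The sampler

Let $X\sim\pi$ be the data. Choose signal-to-noise ratios $0<\tau_0<\dots<\tau_T$, and set
$$h_t=\tau_{t+1}-\tau_t,\qquad\bar\alpha_t=\frac{\tau_t}{1+\tau_t},\qquad\alpha_t=\frac{\bar\alpha_t}{\bar\alpha_{t+1}}.$$
Let $s_t^{\rm pre}$ be the score of $\sqrt{\bar\alpha_t}X+\sqrt{1-\bar\alpha_t}W$. We start from $\mathcal N(0,I)$ and use the posterior variances $(1-\alpha_t)(1-\bar\alpha_{t+1})/(1-\bar\alpha_t)$ of [2].

Multiplying the state at time $t$ by $\sqrt{\tau_t(1+\tau_t)}$ changes neither the $a_t$ nor their cost. By Tweedie's formula, it puts the model in stochastic localization form [21]:
$$\mu_t(y)=y+h_tm_t(y),\qquad\sigma_t^2=h_t,\qquad y_0=0,\qquad\sigma_{-1}^2=\tau_0(1+\tau_0).$$
Here $m_t(y)$ is the mean of the posterior $\pi_{t,y}(dx)\propto e^{y\cdot x-\tau_t|x|^2/2}\pi(dx)$. We use these coordinates from now on.

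**Assumption 3.1 (Data).** $\pi=\pi_1\otimes\dots\otimes\pi_N$. Each factor is supported in the centered ball of radius $R$, and either has dimension at most $k$ or is supported on at most $e^k$ points.

Taking $N=1$ and $k=d$ covers every compactly supported law.

Put $\bar\tau_t=\tau_t+R^{-2}$ and $\ell=\log(1+R^2\tau_T)$. The *geometric grid* is defined by $h_t=\kappa\bar\tau_t$. It satisfies $(1+\kappa)^T\le e^\ell$, so $\kappa\le2\ell/T$ when $T\ge\ell$.

On this grid we always take $\tau_0$ sufficiently small, in terms of $d,R,\tau_T$ and $T$. This costs no extra steps. In particular $\sigma_{-1}^2\le h_0$, so the variances are nondecreasing.

### 3.2 Step complexity

**Theorem 3.2 (Sufficient number of steps).** *There is a universal constant $C$ with the following property. Suppose Assumption 3.1 holds, use the geometric grid, and let $\varepsilon,\delta\in(0,1)$ and $\beta>0$.*

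*(i) If $\pi$ is log-concave and $T\ge C\ell/\varepsilon$, then $V(g;\beta)\ge G(g;(1+\varepsilon)\beta)$ for every $g$.*

*(ii) For general $\pi$, suppose that*
$$T\ge C\,\ell\,\big(\ell+\varepsilon^{-1}\big)\Big(k+M+\log\frac{NT}\delta\Big). \tag{10}$$
*Then $V(g;\beta)\ge G(g;(1+\varepsilon)\beta)-\delta\beta$ for every Borel $g$ with $0\le g\le M\beta$.*

Part (ii) needs no smoothness of the data or the reward. The additive error enters the step count only logarithmically.

For the uniform law on $\{\pm1\}^d$, we have $m_t=\tanh$ coordinatewise. Call a sampler *accurate* if, with probability at least $1/2$, every coordinate of $Y_T/\tau_T$ lies within $1/2$ of $\{\pm1\}$. By symmetry, the nearest vertex is always exactly uniform.

**Theorem 3.3 (Sampling versus fine-tuning).** *Let $\pi$ be uniform on $\{\pm1\}^d$, with $d\ge2$.*

*(i) There is an accurate sampler with $T=2$.*

*(ii) For $\varepsilon\in(0,1)$, there is an accurate sampler with $T=O(\varepsilon^{-1}\log d)$ such that $V(g;\beta)\ge G(g;(1+\varepsilon)\beta)$ for all $g$ and $\beta$.*

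*(iii) Take any sequence of accurate samplers with $d\to\infty$ and $T=o(\log d)$, with arbitrary grids and arbitrary positive variances. There are rewards $r(y)=\prod_{i\le d'}\operatorname{sign}(y^i)$, with $d'\le d$, such that for every fixed $\beta>0$,*
$$V(g;\beta)\to0,\qquad G(g;\beta)\to\beta\log\cosh(1/\beta).$$

In (iii), tilting at a small temperature earns almost the maximal reward $1$. Fine-tuning gains nothing at any fixed temperature.

The last theorem shows that the dependence on $M$ in (10) is also correct up to logarithms.

**Theorem 3.4 (Dependence on the reward range).** *Let $\pi$ be uniform on $\{\pm1\}\subset\mathbb R$, with $R=1$. Let $M\to\infty$ and $2\le T=o(M/\log M)$. Use the geometric grid with $h_n=8M$, for which $\ell=O(\log M)$. For $r(y)=M\beta\,\mathbf 1\{|y|\le2M\}$ and every fixed $K\ge1$,*
$$V(g;\beta)=o(M\beta),\qquad G(g;K\beta)=(1-o(1))M\beta.$$

To prove Theorem 3.2, we show that (7) holds along typical paths with $L_t$ close to one. Such paths are easy to identify under the law $P^{\rm ex}$ of the exact process $Y_t=\tau_tX+B_{\tau_t}$, where $B$ is an independent Brownian motion. The first lemma transfers rare events from $P^{\rm ex}$ to the DDPM law $P$.

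Both lemmas concern a single factor of $\pi$. Let $X,X'$ be independent with law $\pi_{t,y}$. Put $\xi=\sqrt{h_t}(X-m_t(y))$, define $\xi'$ likewise, and set
$$\chi_t(y)=1+e^{\mathbb E|\xi|^2/2}\big(\mathbb Ee^{\xi\cdot\xi'}-1\big),\qquad\psi_t(y)=\log\mathbb E\,e^{\bar\tau_t|X-X'|^2/16}.$$

**Lemma 3.5 (Change of measure).** *Take any grid with $\tau_0$ sufficiently small in terms of $d$ and $R$. Let $c\ge0$, and let $\vartheta\le T$ be a stopping time such that $\chi_t(Y_t)\le e^c$ for $t<\vartheta$. Every event $E$ determined by $Y_0,\dots,Y_\vartheta$ satisfies*
$$P(E)^2\le2e^{cT}P^{\rm ex}(E).$$

*Proof.* Under $P^{\rm ex}$ the chain is Markov, and moves from $y$ to $\mu_t(y)+\sqrt{h_t}(\xi+W)$. At the point $\mu_t(y)+\sqrt{h_t}\,x$, the density of this kernel relative to the DDPM kernel is
$$\Lambda(x)=\mathbb Ee^{\xi\cdot x-|\xi|^2/2}.$$
We have $\mathbb E\Lambda(W)=1$ and $\mathbb E\Lambda(W)^2=\mathbb Ee^{\xi\cdot\xi'}$. Since $\xi$ is centered, Jensen's inequality gives $\Lambda\ge e^{-\mathbb E|\xi|^2/2}$. Therefore
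$$\mathbb E\frac1{\Lambda(W)}=1+\mathbb E\frac{(\Lambda(W)-1)^2}{\Lambda(W)}\le\chi_t(y).$$
Let $D_t$ be the density of $P$ relative to $P^{\rm ex}$ on $(Y_0,\dots,Y_t)$. The last display says that $\mathbb E^{\rm ex}[D_{t+1}^2\mid Y_0,\dots,Y_t]\le\chi_t(Y_t)D_t^2$.

After division by $\sqrt{\tau_0}$, the two initial laws are $\mathcal N(0,(1+\tau_0)I)$ and the law of $\sqrt{\tau_0}X+W$. The density of the latter is at least $e^{-\sqrt{\tau_0}R|x|-\tau_0R^2/2}$ times the standard Gaussian density. By dominated convergence, $\mathbb E^{\rm ex}D_0^2\le2$ for small $\tau_0$.

It follows that $\mathbb E^{\rm ex}D_\vartheta^2\le2e^{cT}$. Apply Cauchy–Schwarz to $P(E)=\mathbb E^{\rm ex}[D_\vartheta\mathbf 1_E]$. ∎

**Lemma 3.6 (One-step estimates).** *On the geometric grid, suppose that $u\ge1$, $16\kappa u\le1$ and $\psi_t(y)\le u$. Then $\chi_t(y)\le e^{1024\kappa^2u^2}$, and*
$$|\mu_t(y')-\mu_t(y)|\le(1+64\kappa u)|y'-y|\qquad\text{for all }y'.$$

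*Proof.* **Step 1: The posterior is sub-Gaussian.** Let $\zeta=\sqrt{\bar\tau_t}(X-m_t(y))/4$. Then $\mathbb E\zeta=0$. Jensen's inequality gives $\mathbb E|\zeta|^2\le u$ and
$$\mathbb Ee^{\theta|\zeta|^2}\le e^{\theta u}\qquad(0\le\theta\le1). \tag{11}$$
Set $\Psi(v)=\log\mathbb Ee^{v\cdot\zeta}$. For $|v|\le1$, use $e^x\le x+e^{x^2}$. For $|v|\ge1$, use $v\cdot\zeta\le u|v|^2/2+|\zeta|^2/(2u)$. In both cases (11) yields
$$0\le\Psi(v)\le u|v|^2. \tag{12}$$

**Step 2: The mean map.** If $|e|=|v|$, convexity and (12) give $\nabla\Psi(v)\cdot e\le\Psi(v+e)\le4u|v|^2$. Thus $|\nabla\Psi(v)|\le4u|v|$.

The law $\pi_{t,y'}$ is the tilt of $\pi_{t,y}$ by $e^{v\cdot\zeta}$, with $v=4(y'-y)/\sqrt{\bar\tau_t}$. Hence
$$|m_t(y')-m_t(y)|=\frac{4|\nabla\Psi(v)|}{\sqrt{\bar\tau_t}}\le\frac{64u}{\bar\tau_t}|y'-y|.$$
Multiplying by $h_t=\kappa\bar\tau_t$ gives the bound on $\mu_t$.

**Step 3: The bound on $\chi_t$.** Since $\xi=4\sqrt\kappa\,\zeta$, we have $\mathbb E|\xi|^2\le16\kappa u\le1$. By (12) and then (11),
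$$\mathbb Ee^{\xi\cdot\xi'}\le\mathbb Ee^{256\kappa^2u|\zeta|^2}\le e^{256\kappa^2u^2}\le1+512\kappa^2u^2.$$
As $e^{1/2}<2$, we conclude that $\chi_t(y)\le1+1024\kappa^2u^2$. ∎

*Proof of Theorem 3.2.* For (i), $\nabla m_t(y)$ is the covariance of $\pi_{t,y}$. It is at most $R^2I$, block by block. It is also at most $I/\tau_t$ by the Brascamp–Lieb inequality [22], because $\pi_{t,y}$ is $\tau_t$-strongly log-concave. Hence $L_t=1+2\kappa$ is admissible, and (4) gives $K\le(1+2\kappa)^2\le1+\varepsilon$.

For (ii), set $u=2k+4M+4\log(8NT/\delta)$. If $C$ is large enough, (10) and $\kappa\le2\ell/T$ imply
$$64\kappa u\le\varepsilon/3,\qquad2048\,T\kappa^2u\le1.$$

**Step 1: An exponential moment.** We claim that each factor satisfies $\mathbb E^{\rm ex}e^{\psi_t(Y_t)}\le e^{k+1/4}$. Draw $Y_t$ from $P^{\rm ex}$, and then draw $X,X'$ independently from the posterior. Since $|X-X'|\le2R$, it suffices to prove
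$$\mathbb Ee^{\tau_t|X-X'|^2/16}\le e^k.$$

Suppose the factor has dimension at most $k$. The vectors $U=(Y_t-\tau_tX)/\sqrt{\tau_t}$ and $U'=(Y_t-\tau_tX')/\sqrt{\tau_t}$ are each standard Gaussian, and $\tau_t|X-X'|^2\le2|U|^2+2|U'|^2$. By Cauchy–Schwarz, the expectation is at most $\mathbb Ee^{|U|^2/4}\le2^{k/2}$.

Suppose instead that the factor has atoms $x_i$ with masses $\rho_i$. Let $f_i$ be the density of $\mathcal N(\tau_tx_i,\tau_tI)$. Then
$$\mathbb P(X=x_i,X'=x_j)=\int\frac{\rho_if_i\,\rho_jf_j}{\sum_l\rho_lf_l}\le\int\sqrt{\rho_if_i\,\rho_jf_j}=\sqrt{\rho_i\rho_j}\,e^{-\tau_t|x_i-x_j|^2/8}.$$
The expectation is therefore at most $(\sum_i\sqrt{\rho_i})^2\le e^k$.

**Step 2: Good paths.** Call a path good if $\psi_t(Y_t)\le u$ for every factor and every $t\le n$. For one factor, let $\vartheta$ be the first time this fails, or $T$ if it never does. Lemmas 3.5 and 3.6, Step 1 and Markov's inequality give
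$$P(\vartheta\le n)^2\le2e^{1024T\kappa^2u^2}\cdot Te^{k+1/4-u}\le4Te^{k-u/2}.$$
By a union bound over the factors, a path fails to be good with probability at most $2N\sqrt T\,e^{k/2-u/4}\le\delta e^{-M}/4$.

**Step 3: Tracking a truncated tilt.** Put $\beta'=(1+\varepsilon)\beta$ and let
$$Q\propto\mathbf 1_{\rm good}\,e^{g(\mu_n(Y_n))/\beta'}P_{0:n}.$$
Lemma 3.6, applied to each factor, shows that (7) holds with $L_t=1+\varepsilon/3$. The variances are nondecreasing, so $w_{t-1}\le(1+\varepsilon)w_t$ and $\Gamma(\beta')=0$. Lemma 2.7 gives
$$V(g;\beta)\ge\beta'\log\mathbb E_P\big[\mathbf 1_{\rm good}\,e^{g(Z_n)/\beta'}\big].$$
Since $1\le e^{g/\beta'}\le e^M$, Step 2 shows that the right side is at least
$$G(g;\beta')+\beta'\log(1-\delta/4)\ge G(g;\beta')-\delta\beta.\qquad∎$$

*Proof of Theorem 3.3.* For (i), fix $\tau_0$, set $h_1=h_0^2$ and let $h_0\to\infty$. In each coordinate, $|Y_1|\to\infty$ and $Y_1/\tau_2\to0$ in probability. Hence $Y_2/\tau_2-\operatorname{sign}Y_1\to0$ in probability.

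For (ii), take $h_t=h=\varepsilon/32$, $T=\lceil32h^{-1}\log(4d)\rceil$ and $\tau_0$ small. Then $L_t=1+h$, and (4) gives $K\le1+\varepsilon$.

It remains to check accuracy. In one coordinate, $\mathbb E\xi^2\le h$ and $|\xi\xi'|\le4h\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\chi_t\le1+2h^2$. Under $P^{\rm ex}$, the coordinate is inaccurate with probability at most $2e^{-\tau_T/8}$. By Lemma 3.5, the corresponding probability under $P$ is at most
$$\big(4e^{2h^2T-\tau_T/8}\big)^{1/2}\le2e^{-\tau_T/32}\le\frac1{2d}.$$
A union bound finishes (ii).

For (iii), we find one step at which many signs are still undecided and after which almost none change.

**Step 1: Choice of the step.** For one coordinate of the pre-trained chain, let $\eta_t=\mathbb E\bar\Phi(|Z_t|/\sigma_t)$. Then $\eta_{-1}=1/2$. For $t\ge0$, the map $\mu_t$ preserves signs, so $\eta_t$ is the probability that $Y_t$ and $Y_{t+1}$ have different signs.

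By independence, accuracy implies that one coordinate is inaccurate with probability at most $1/d$. Given $Z_n>0$, the variable $Y_T/\tau_T$ is no more likely to lie in $[-3/2,-1/2]$ than in $(-1/2,1/2)$. The second interval, and all negative values outside the first, are inaccurate. By symmetry, $\eta_n\le2/d$.

Let $\theta_s=2/d+\sum_{t=s}^{n-1}\eta_t$ and $A=(d/4)^{1/T}$. By hypothesis $A\to\infty$. Since $\theta_{-1}/\theta_n\ge d/4$, some $s\in\{0,\dots,n\}$ satisfies $\theta_{s-1}\ge A\theta_s$. Equivalently,
$$\eta_{s-1}\ge(A-1)\theta_s.$$
In particular $\theta_s\to0$. Set $d'=\lceil A^{-1/2}/\theta_s\rceil$ and $J=(A-1)/(2\sqrt A)$. Then $J\to\infty$, and $d'\le d$ for large $d$.

**Step 2: Two rare events.** Let $E_1$ be the event that one of the first $d'$ coordinates changes sign after time $s$. Then $P(E_1)\le d'\theta_s\to0$.

Let $x^i$ be the coordinates of $\mu_{s-1}(Y_{s-1})/\sigma_{s-1}$, and put
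$$S=\sum_{i\le d'}\bar\Phi(|x^i|),\qquad E_2=\{S<J\}.$$
Under $P$, the summands are independent and lie in $[0,1]$, and $\mathbb ES=d'\eta_{s-1}\ge2J$. Chebyshev's inequality gives $P(E_2)\le2/J\to0$.

The parity $\Pi=\prod_{i\le d'}\operatorname{sign}Y_s^i$ is a uniform sign under $P$ and is $\mathcal F_n$-measurable. It equals $r(Y_T)$ outside $E_1$, so $\mathbb E_P|g(Z_n)-\Pi|\le2P(E_1)$. This proves the limit of $G$.

**Step 3: No control biases the parity.** For $x\ge0$, we have $\varphi(x)^2=\int_x^\infty2z\varphi(z)^2dz\le\bar\Phi(x)$. Hence, for real $x$ and $a$,
$$2\bar\Phi(|x+a|)\ge2\bar\Phi(|x|)-2|a|\varphi(x)\ge\bar\Phi(|x|)-a^2.$$
Take a Markov control with path law $P^a$. Its cost is $H=\frac12\mathbb E\sum_t|a_t|^2=\mathrm{KL}(P^a\|P)$. Conditionally on $\mathcal F_{s-1}$, the signs of $Y_s$ are independent, so
$$\big|\mathbb E[\Pi\mid\mathcal F_{s-1}]\big|=\prod_{i\le d'}\big(1-2\bar\Phi(|x^i+a^i_{s-1}|)\big)\le\min\{1,e^{|a_{s-1}|^2-S}\}.$$
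Outside $E_2$, this is at most $e^{-J/2}+2|a_{s-1}|^2/J$. With $E=E_1\cup E_2$, we obtain
$$\mathbb E\,r(Y_T)\le e^{-J/2}+4H/J+3P^a(E).$$
Eventually $4/J\le\beta/2$. The Gibbs principle then gives
$$\mathbb E\,r(Y_T)-\beta H\le e^{-J/2}+\frac\beta2\log\big(1+e^{6/\beta}P(E)\big).$$
The right side does not depend on the control and tends to zero. The zero control has value zero, so $V(g;\beta)\to0$. ∎

*Proof of Theorem 3.4.* **Step 1: Fine-tuning.** We have $8M=(1+\kappa)h_{n-1}$ and $\kappa\le h_{n-1}$, so $h_{n-1}\to\infty$. Under any control, $Y_n$ is conditionally Gaussian with variance $h_{n-1}$. Thus $|Y_n|\le1$ with probability at most $h_{n-1}^{-1/2}$.

If $|Y_n|>1$, then $|\mu_n(Y_n)|\ge8M\tanh1\ge6M$. From there, the pre-trained last step reaches $[-2M,2M]$ with probability at most $e^{-M}$. By the Gibbs principle, the value of that step is at most $\beta\log2$. Hence
$$0\le V(g;\beta)\le M\beta\,h_{n-1}^{-1/2}+\beta\log2=o(M\beta).$$

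**Step 2: Tilting.** Write $h_{-1}=\sigma_{-1}^2$ and $\rho_t=\min\{1,\sqrt{h_{t-1}}\}/(1+h_t)$. In the pre-trained chain, $|Y_t|\le\rho_t$ implies $|Z_t|\le\min\{1,\sqrt{h_t}\}$.

Given $|Z_{t-1}|\le\sqrt{h_{t-1}}$, the density of $Y_t$ on $[-\rho_t,\rho_t]$ is at least $\varphi(2)/\sqrt{h_{t-1}}$. This interval therefore has conditional probability at least $2\varphi(2)(1+8M)^{-3/2}$. Starting from $Z_{-1}=0$ and multiplying over $T$ steps gives
$$p([-1,1])\ge e^{-O(T\log M)}=e^{-o(M)}.$$
On $[-1,1]$ we have $g=(1-o(1))M\beta$ uniformly, and $g\le M\beta$ everywhere. Hence $G(g;K\beta)=(1-o(1))M\beta$. ∎

## 4 Discussions

### 4.1 Tuning a subset of the steps

Formula (3) also bounds the price of leaving steps untuned. Suppose that $\sigma_{-1}=0$ and $w_0=\dots=w_n$. Tuning every $j$-th step with coefficient $\beta$, counting back from the last, gives $\beta_{\rm eff}\le j\beta$.

For general weights, if only the last step is tuned, Theorem 2.4(i) reduces to the classical transport inequality
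$$W_2^2(\nu,p)\le2\Big(\sum_{t<n}w_t\Big)\mathrm{KL}(\nu\|p).$$

### 4.2 Continuous-time limit

Take $\mu_t(y)=y$, $\sigma_t^2=h$, $\sigma_{-1}=0$ and $\beta_t\equiv\beta$. The recursion of Remark 2.1 is then the splitting scheme of [13] for a quadratic Hamiltonian. By (5) and (9), its error lies between $0$ and $L_r^2h/(2\beta)$, in every dimension and over every horizon. As $h\to0$, its value converges to the one in the Boué–Dupuis formula [17]. Theorem 2.4 thus connects that formula to Talagrand's inequality.

### 4.3 Open questions

We have not determined the best constant in (5) within the remaining factor of two. We have shown that the terms $\log N$ and $M$ in (10) are needed, but we have no matching lower bound for $k$. Our results describe the optimal control, and give no efficient algorithm for computing it when $\beta$ is below the threshold of [1].

## 5 Conclusion

For Lipschitz scores, freezing the variances of a DDPM costs at most an explicit change of temperature. The optimal fine-tuned model misses the reward tilt by no more than the influence of a single noise term. For exact scores of arbitrary bounded data, the temperature comparison survives once there are enough steps, and the hypercube shows that fine-tuning can need unboundedly more steps than sampling.
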